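\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax projection of high-dimensional observations\\ with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the coefficients of a noisy vector on a known $d$-dimensional subspace can be computed from $m$ randomly observed entries. The vector need not lie near the subspace. Guarantees for least squares require $m$ to be of order $\mu d\log(d/\varepsilon)$, where $\mu$ is the coherence and $\varepsilon$ is the failure probability, and they deteriorate when the residual is concentrated on a few entries. We construct an estimator that needs only order $\mu d\log(1/\varepsilon)$ entries and has a sub-Gaussian error for every residual, apart from one exponentially small term. That term disappears once $m\ge\mu d\log(8d/\varepsilon)$. Lower bounds show that each term has the minimax order. We also give a linear estimator, comparable in cost to least squares, whose mean-square bound has asymptotically optimal constants in both of its terms. Both estimators treat the poorly observed directions with a Kaczmarz sweep. The analysis rests on showing that the noise of this sweep almost entirely avoids those directions, whatever the dimension.
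\end{abstract}

\section{Introduction}

Methods that monitor a high-dimensional data stream often reduce each observation to its coefficients on a low-dimensional subspace. When entries are missing, the coefficients must be estimated from those that remain. The usual estimate is a least-squares fit.

Xie, Huang and Willett \cite{XHW} analyze this step for their change-point detector, MOUSSE. Let $\beta\in\R^d$ be the coefficients of a complete observation in $\R^D$, and let $\beta_\Omega$ be the least-squares coefficients computed from the entries in $\Omega$. Let $q$ be the part of the signal outside the subspace, $\sigma^2$ the noise variance, and $\mu$ the coherence. Their Theorem~1 states that if $0<\ell<1$ and
\[
|\Omega|\ge\max\Big\{\frac83\mu d\log\frac{2d}{\varepsilon},\ \frac{4D}{3(1-\ell)\log(2D/\varepsilon)}\Big\},
\]
then, with probability at least $1-3\varepsilon$,
\begin{equation}\label{old}
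\|\beta_\Omega-\beta\|^2\le\frac{2(1+\theta)^2}{(1-\ell)^2}\,\frac{\mu d}{|\Omega|}\|q\|^2+\frac{64\,\sigma^2D^2}{9(1-\ell)^2|\Omega|^2},
\qquad \theta^2=\frac{2D\|q\|_\infty^2}{\|q\|^2}\log\frac1\varepsilon .
\end{equation}

This guarantee has two limitations that are inherent in least squares. Below order $\mu d\log d$ entries, some direction of the subspace may go unobserved, and $\beta_\Omega$ is then undefined. In addition, one large entry of $q$ can dominate the fit, and $\theta^2$ can exceed $D$. We remove both limitations by modifying the estimator, and we show that the resulting bound has the best possible order.

\subsection{Related work}

The proof of \eqref{old} builds on Balzano, Recht and Nowak \cite{BRN}, whose estimates were sharpened by Krishnamurthy and Singh \cite{KS}. The same problem arises in least-squares approximation from random samples \cite{CDL,Adcock}. Recently, Niu, Garg, Derezi\'nski and Liao \cite{Niu} obtained precise leading-order variance bounds for subsampled least squares. These results assume order $\mu d\log d$ samples, so that the sampled Gram matrix is well conditioned. The logarithm can be avoided by choosing the sample \cite{CD}, but missing entries cannot be chosen.

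Sensitivity to large residuals is treated by robust regression \cite{HS,OR}. The work closest to our main theorem is that of El Hanchi, Maddison and Erdogdu \cite{EME}, who study minimax quantiles of the error. The guarantees in this line of work also need all directions to be well observed. If only the coherence is controlled, that again takes order $\mu d\log(d/\varepsilon)$ entries.

Iterative methods need no such condition \cite{SV,Jain}. For example, take $\mu=1$, $\sigma=0$, and $m$ draws with replacement. Theorem~2 of Epperly, Goldshlager and Webber \cite{TARK} bounds the mean-square error of tail-averaged Kaczmarz by
\begin{equation}\label{tark}
(1-1/d)^{m_0}\|\beta\|^2+\frac{2d-1}{m-m_0}\|q\|^2,
\end{equation}
where $m_0$ is a burn-in period. A tuned step-size schedule is studied in \cite{BORK}. In \eqref{tark} the two terms compete for samples. Raising the confidence by taking a median over $\log(1/\varepsilon)$ batches further divides the exponent by $\log(1/\varepsilon)$.

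Several of our tools are borrowed. The contraction estimate for the sweep is that of Strohmer and Vershynin \cite{SV}, written in continuous time. The trimming analysis follows Lugosi and Mendelson \cite{LM}, and the comparison of two deleted sets is the resilience argument of \cite{SCV}. Splitting a multiplication operator into raising, preserving and lowering parts is standard in quantum probability \cite{AB}, and Heidary \cite{Heidary} uses it to bound trace moments of sparse embeddings. We apply it to individual random vectors, which avoids the factor $d$ carried by a trace. Our lower bounds use the familiar block example \cite{CT} and Gaussian priors as in \cite{Mourtada}.

\subsection{Motivating applications}

In MOUSSE, the subspace is a local approximation to a curved submanifold, so $q$ is nonzero even when nothing has changed. A localized event, such as a flare in a solar image, concentrates $q$ on a few pixels, which is the worst case for \eqref{old}. Function approximation from random samples raises the same issues, since the approximation error may be sharply peaked and samples may be too costly for logarithmic oversampling.

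\subsection{Contributions and paper organization}

We prove (a) a high-probability bound whose sample requirement contains neither $\log d$ nor $D/\log D$, and which stays bounded however large $\theta$ is; (b) a mean-square bound in which the exponential term and the variance term both use the whole sample, with sharp constants; and (c) matching lower bounds. The lower bounds also show that the noise term in \eqref{old} needs correction.

Section~\ref{sec:prob} fixes the model and Section~\ref{sec:est} defines the estimators. Section~\ref{sec:perf} states the results, and Section~\ref{sec:ex} compares them with least squares. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}

Let $x=v+w\in\R^D$, where $v$ is an arbitrary fixed vector and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. An offset $c$ and a matrix $U\in\R^{D\times d}$ with orthonormal columns are known. Put
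\[
y=x-c,\qquad \beta=U\T y,\qquad \beta_0=U\T(v-c),\qquad q=(I-UU\T)(v-c).
\]
Thus $y=U\beta_0+q+w$ and $\beta=\beta_0+U\T w$. The rows of $U$ are $u_i\T$, and $\mu=(D/d)\max_i\|u_i\|^2$.

Each index belongs to $\Omega$ independently with probability $p\in(0,1)$, and $\Omega$ is independent of $w$. Write $\delta_i=\one\{i\in\Omega\}$, and let $m=pD$ be the expected number of observed entries. An estimator of $\beta$ is a possibly randomized function of $\Omega$ and $y_\Omega$. We use the quantities
\begin{equation}\label{param}
k=\frac{D}{\mu d},\qquad n=pk=\frac{m}{\mu d},\qquad a=(1-p)^k\le e^{-n},\qquad
\Sigma=\frac1p\sum_{i=1}^D(q_i^2+\sigma^2)\,u_iu_i\T .
\end{equation}
Matrix norms are spectral norms. The symbols $C$ and $c_0$ denote positive universal constants whose values may change between occurrences.

Our upper bounds also cover a uniformly random set of exactly $m$ entries. Draw $X\sim\mathrm{Bin}(D,m/D)$ conditioned on $X\le m$, and keep $X$ of the observed entries at random. The retained set follows the model above, conditioned on an event of probability at least $1/2$, because $m$ is a median of this binomial law. Failure probabilities and mean-square errors therefore at most double.

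\section{Projection with a Kaczmarz Sweep}\label{sec:est}

\subsection{Poorly observed directions}

Let $H=p^{-1}\sum_{i\in\Omega}u_iu_i\T$, so that $\E H=I$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $H$ with eigenvalue below $1/2$. On the range of $\Pi$ we do not invert $H$. We use the output of Algorithm~\ref{alg} there.

\begin{algorithm}[h]
\caption{Kaczmarz sweep}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau=-\log(1-p)$, $b=0$ and $T=I$.
\STATE For each $i\in\Omega$, independently draw a rate-one Poisson process $N_i$ on $[0,\tau]$, conditioned to have at least one point. For $i\notin\Omega$, let $N_i$ be empty.
\FOR{each point in order of time, with $i$ the index of its process}
\STATE $b\leftarrow b+k\,u_i(y_i-u_i\T b)$ \quad and \quad $T\leftarrow(I-k\,u_iu_i\T)\,T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sweep reads only observed entries. Since $1-e^{-\tau}=p$, the processes $N_1,\dots,N_D$ are, unconditionally, independent rate-one Poisson processes.

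\subsection{Linear estimator}

Let $\psi(\lambda)=1/\lambda$ for $\lambda\ge1/2$ and $\psi(\lambda)=0$ otherwise. Define
\begin{equation}\label{lin}
\widehat\beta=\psi(H)\,p^{-1}U_\Omega\T y_\Omega+\Pi b .
\end{equation}
This estimator has no tuning parameter, and it equals $\beta_\Omega$ whenever $H\succeq I/2$. It does not use $T$, and its expected cost is $O(md^2+d^3+D\tau d)$.

\subsection{Trimmed estimator}

Given $\varepsilon$, put $L=\log(8/\varepsilon)$ and $J=\lceil26L\rceil$. We measure the violation of the normal equations at $z\in\R^d$ by
\[
\Gamma(z)=\sup_{\|g\|=1}\ \min_{|O|\le J}\ \max_{|O'|\le J}\ \Big|\frac1p\sum_{i\in\Omega\setminus(O\cup O')}(g\T u_i)(y_i-u_i\T z)\Big| ,
\]
where $O$ and $O'$ are sets of indices. Let $T'=T$ if $\|T\|\le1/2$, and $T'=0$ otherwise. Define $\widetilde\beta$ to be a minimizer of
\begin{equation}\label{obj}
F(z)=2\Gamma(z)+\big\|\Pi\big((I-T')z-b\big)\big\| .
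\end{equation}
Appendix~\ref{app:main} shows that a minimizer exists. No knowledge of $\sigma$, $\|q\|$ or $\|\beta_0\|$ is required. We do not claim that $\widetilde\beta$ can be computed in polynomial time.

\section{Performance Analysis}\label{sec:perf}

\subsection{High-probability error}

\begin{thm}\label{main}
Let $0<\varepsilon\le1/3$ and $L=\log(8/\varepsilon)$, and suppose that $m\ge C\mu dL$. Then for every $U$, $v$ and $\sigma$, with probability at least $1-\varepsilon$,
\begin{equation}\label{new}
\|\widetilde\beta-\beta\|^2\le C\Big(\tr\Sigma+L\|\Sigma\|+\frac a\varepsilon\,\|\beta_0\|^2\,\one\{da>\varepsilon/8\}\Big).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. The first two terms are those of a Gaussian vector with covariance $\Sigma$. To compare them with \eqref{old}, use $\|u_i\|^2\le1/k$, $\sum_iu_iu_i\T=I$ and $L\le3\log(1/\varepsilon)$ to obtain
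\begin{equation}\label{explicit}
\tr\Sigma+L\|\Sigma\|\le\frac{\mu d+\min\{\mu dL,\,2\theta^2\}}{m}\,\|q\|^2+\frac Dm(d+L)\,\sigma^2 .
\end{equation}
The product $\mu d(1+\theta)^2$ has become a sum, and the contribution of $\theta$ is capped. The last term of \eqref{new} is zero once $m\ge\mu d\log(8d/\varepsilon)$, and hence throughout the range considered in \cite{XHW}. Our constant $C$ is larger than $8/3$, so the gain in the sample requirement is for large $d$ or $D$.

\subsection{Mean-square error}

\begin{thm}\label{mse}
For every $U$, $v$, $\sigma$ and $p\in(0,1)$,
\[
\E\|\widehat\beta-\beta\|^2\le\Big(1+\frac1n\Big)a\,\E\|\beta\|^2+\Big[\Big(1+\frac Cn\Big)(1-p)+Ce^{-n/C}\Big]\tr\Sigma .
\]
\end{thm}

The proof is in Appendix~\ref{app:mse}. Compared with \eqref{tark}, the exponent uses all $m$ entries, the variance term also uses all $m$ entries, and the factor $2$ is replaced by $1-p$.

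\subsection{Optimality}

For an integer $k$ with $kd\le D$, choose $d$ disjoint blocks of $k$ indices. Let the $j$th column of $U^\star$ equal $k^{-1/2}$ on block $j$ and zero elsewhere. Its coherence is $D/(kd)$, in agreement with \eqref{param}.

\begin{thm}\label{lower}
Let $\check\beta$ be any estimator.

(a) Let $U=U^\star$, $p\le1/2$, $\varepsilon\le1/16$ and $m\ge4\mu dL$. Given $Q,\sigma\ge0$, put
\[
R=\frac{\mu dL}{m}\,Q^2+\frac Dm(d+L)\,\sigma^2,
\]
and let $B^2\ge R$. There is a $v$ with $\|q\|\le Q$ and $\|\beta_0\|\le B$ for which, with probability greater than $\varepsilon$,
\[
\|\check\beta-\beta\|^2\ge c_0\Big(R+\frac a\varepsilon\,B^2\,\one\{da\ge4\varepsilon\}\Big).
\]

(b) Fix $U$, $p$ and $\sigma$. Suppose that $a',\kappa\ge0$ satisfy
\[
\E\|\check\beta-\beta\|^2\le a'\,\E\|\beta\|^2+\kappa(1-p)\tr\Sigma\qquad\text{for all }v .
\]
If $U=U^\star$, then $a'\ge a$. For every $U$, if $a'\le(1-p)^2$, then $\kappa\ge(1-\sqrt{a'})^2$.
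\end{thm}

The proof is in Appendix~\ref{app:lower}. Under their common hypotheses, Theorems~\ref{main} and~\ref{lower}(a) determine the minimax error at confidence $1-\varepsilon$, over subspaces of coherence $\mu$, up to a universal constant. It is of order $R+aB^2/\varepsilon$ when $da\ge4\varepsilon$, and of order $R$ when $da\le\varepsilon/8$. The transition takes place in a window of values of $m$ of width at most $\mu d\log32$.

The sample requirement of Theorem~\ref{main} also has the right order. If $p\le1/2$ and $n<\frac12\log\frac1{2\varepsilon}$, the first block of $U^\star$ is missed with probability $a\ge e^{-2n}>2\varepsilon$. Every estimator then errs by at least $B$, with probability greater than $\varepsilon$, for one of $\beta_0=(\pm B,0,\dots,0)$.

Part (b) shows that both coefficients in Theorem~\ref{mse} are asymptotically sharp as $n\to\infty$ with $p$ bounded away from $1$.

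\section{Examples}\label{sec:ex}

\subsection{Few observed entries}
For $U^\star$, the vector $\beta_\Omega$ exists only if every block is observed, which has probability $(1-a)^d$. Take $\mu=1$, $D=d^2$ and $m=\frac12d\log d$. This probability tends to zero as $d\to\infty$. For fixed $\varepsilon$ and $\sigma=0$, Theorem~\ref{main} still gives a squared error of $O(\|q\|^2/\log d+\|\beta_0\|^2/\sqrt d)$.

\subsection{A localized residual}
Take $U^\star$, $\sigma=0$, $p\le1/4$ and $n\ge16$. Let $y$ have a single nonzero entry $s$, in the first block. With probability at least $p/2$, that entry is observed and the block has at most $2n$ observed entries. The first least-squares coefficient then errs by at least $|s|/(4p\sqrt k)$. With $p=3\varepsilon$, the squared error is at least $\|q\|^2/(48\varepsilon n)$ with probability greater than $\varepsilon$. Least squares thus pays $1/\varepsilon$ where \eqref{explicit} pays $\log(1/\varepsilon)$.

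\subsection{Noise alone}
Take $U^\star$, $q=0$, $p=1/2$ and $k$ large. By Theorem~\ref{lower}(a), the squared error is at least $c_0d\sigma^2$ with probability greater than $1/16$. For fixed $\ell$, the right side of \eqref{old} is $O(\sigma^2)$. Hence \eqref{old} cannot hold as stated for large $d$, and the factor $d$ in the noise term of \eqref{explicit} is necessary.

\section{Conclusions}

Accurate projection with missing data does not require every direction of the subspace to be observed. Order $\mu d\log(1/\varepsilon)$ entries suffice for a sub-Gaussian error. The cost of the missed directions is of order $(1-p)^{D/(\mu d)}\|\beta_0\|^2/\varepsilon$, and in the worst case no estimator avoids it below the coupon-collector threshold. We leave open an efficient implementation of the trimmed estimator, and the analysis of a tracker that updates $U$ from these coefficients.

\appendices

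\section{Noise of the sweep in the poorly observed directions}

In this appendix we condition on $w$ unless stated otherwise. For an $\R^d$-valued function $f$ of $N_1,\dots,N_D$, write $\|f\|_2^2=\E\|f\|^2$, and let $\E_i$ denote integration over $N_i$. The Hoeffding decomposition is the orthogonal expansion $f=\sum_Sf_S$, in which $f_S$ depends only on $(N_i)_{i\in S}$ and $\E_if_S=0$ for $i\in S$. We say that $f$ has \emph{degree at most $j$} if $f_S=0$ whenever $|S|>j$. This holds for any sum of functions that each depend on at most $j$ of the processes.

Put $P_i=u_iu_i\T$, $\chi_i=1-\delta_i/p$ and $Y=I-H=\sum_i\chi_iP_i$. Then
\[
\E\chi_i=0,\quad \E\chi_i^2=\frac{1-p}p,\quad |\chi_i|\le\frac1p,\quad \|P_i\|\le\frac1k,\quad \sum_iP_i^2\preceq\frac Ik .
\]

\begin{lem}\label{degree}
If $f$ has degree at most $j-1$, then $Yf$ has degree at most $j$ and
\[
\|Yf\|_2\le\big(2\sqrt{j/n}+j/n\big)\|f\|_2 .
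\]
If $f_S=0$ whenever $|S|\ne1$, then $|\E f\T Yf|\le\|f\|_2^2/n$.
\end{lem}

\begin{IEEEproof}
Regard $\chi_i$ as a multiplication operator. Since $\E_i\chi_i\E_i=0$, we have $Y=Y_++Y_+^*+Y_0$, where
\[
Y_+=\sum_iP_i\chi_i\E_i,\qquad Y_0=\sum_iP_i(1-\E_i)\chi_i(1-\E_i).
\]
The components of $Y_+f$ are $(Y_+f)_S=\sum_{i\in S}\chi_iP_if_{S\setminus\{i\}}$, and they vanish for $|S|>j$. Cauchy--Schwarz and independence give
\[
\|Y_+f\|_2^2\le\frac jp\sum_S\sum_i\|P_if_S\|_2^2\le\frac jn\|f\|_2^2 .
\]
The adjoint $Y_+^*$ lowers the degree of each component by one. Hence
\[
\|Y_+^*f\|_2^2=\E f\T Y_+Y_+^*f\le\sqrt{j/n}\,\|f\|_2\,\|Y_+^*f\|_2 .
\]
Finally, $(Y_0f)_S=\sum_{i\in S}P_i(1-\E_i)\chi_if_S$ has norm at most $(|S|/n)\|f_S\|_2$. Adding the three bounds proves the first claim. In the second claim only $Y_0$ contributes, by orthogonality.
\end{IEEEproof}

Let $r=y-U\beta$, $A_i=kP_i$ and $z_i=kr_iu_i$. Then
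\[
0\preceq A_i\preceq I,\qquad \sum_iA_i=kI,\qquad \sum_iz_i=kU\T r=0 .
\]
A step of the sweep maps $b-\beta$ to $(I-A_i)(b-\beta)+z_i$. Therefore $\|T\|\le1$ and
\begin{equation}\label{split}
b-\beta=-T\beta+\zeta(\tau),
\end{equation}
where $\zeta(0)=0$ and $\zeta$ jumps to $(I-A_i)\zeta+z_i$ at each point of $N_i$.

\begin{lem}\label{sweep}
We have $\E\,T\T T\preceq aI$. Moreover, with the expectation taken also over $w$,
\[
\E\|\Pi\zeta(\tau)\|^2\le108\,n\,2^{-n/200}\,\tr\Sigma .
\]
\end{lem}

\begin{IEEEproof}
Let $T(t)$ be the product formed up to time $t$, and fix $g\in\R^d$. Since $A_i^2\preceq A_i$,
\[
\frac{d}{dt}\E\|T(t)g\|^2=\E\sum_ig\T T(t)\T(A_i^2-2A_i)T(t)g\le-k\,\E\|T(t)g\|^2 .
\]
The first claim follows because $e^{-k\tau}=a$.

For the second claim, we approximate $\zeta(\tau)$ by a function of low degree. Let $M_i(t)=N_i(t)-t$. The identities for $\sum_iA_i$ and $\sum_iz_i$ give
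\[
d\zeta(t)=-k\zeta(t)\,dt+\sum_i\big(z_i-A_i\zeta(t-)\big)\,dM_i(t).
\]
Thus $\zeta=\zeta_1+\mathcal K\zeta$, where
\[
\zeta_1(t)=\sum_i\int_0^te^{-k(t-s)}z_i\,dM_i(s),\qquad
(\mathcal Kh)(t)=-\sum_i\int_0^te^{-k(t-s)}A_ih(s-)\,dM_i(s).
\]
For an adapted right-continuous process $h$ with left limits, let $\|h\|_*=\sup_{t\le\tau}\|h(t)\|_2$. Put $Z=\sum_i\|z_i\|^2$. The It\^o isometry and $\sum_iA_i^2\preceq kI$ yield
\[
\|\zeta_1\|_*^2\le\frac Z{2k},\qquad \|\mathcal Kh\|_*^2\le\frac12\|h\|_*^2 .
\]
The norm $\|\zeta\|_*$ is finite, since each jump increases $\|\zeta\|$ by at most $\max_i\|z_i\|$. Consequently
\[
\|\zeta\|_*^2\le(1-2^{-1/2})^{-2}\,\frac Z{2k}\le\frac{6Z}k .
\]

Let $j=\lfloor n/200\rfloor$. Iterating the equation for $\zeta$ gives
\[
\zeta(\tau)=f+(\mathcal K^j\zeta)(\tau),\qquad f=\sum_{l=0}^{j-1}(\mathcal K^l\zeta_1)(\tau).
\]
The remainder has $\|\cdot\|_2$-norm at most $2^{-j/2}\|\zeta\|_*$, so $\|f\|_2\le2\|\zeta\|_*$. Each iterated integral in $f$ involves at most $j$ processes, so $f$ has degree at most $j$.

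On the range of $\Pi$, the eigenvalues of $Y$ exceed $1/2$. Hence $\|\Pi f\|\le2^j\|Y^jf\|$ for every outcome. We apply Lemma~\ref{degree} $j$ times. The degrees never exceed $2j\le n/100$, so each application contributes a factor of at most $1/4$. It follows that
\[
\|\Pi\zeta(\tau)\|_2\le(2\cdot2^{-j}+2^{-j/2})\|\zeta\|_*\le3\cdot2^{-j/2}\sqrt{6Z/k}.
\]
It remains to average over $w$. We have $\E r_i^2=q_i^2+\sigma^2(1-\|u_i\|^2)$, so $\E Z/k\le n\tr\Sigma$. Also $2^{-j}\le2\cdot2^{-n/200}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{main}}\label{app:main}

We use Talagrand's inequality in the form of Klein and Rio \cite[Theorem~1.1]{KR}. Let the $X_i$ be independent, and let $W=\sup_g\sum_if_{g,i}(X_i)$ over a countable family. Suppose the summands are centered and bounded in absolute value by $M$, and that $\sum_i\E f_{g,i}(X_i)^2\le V$ for all $g$. Then, with probability at least $1-e^{-L}$,
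\begin{equation}\label{kr}
W\le\E W+\sqrt{2L(V+2M\,\E W)}+3ML .
\end{equation}

\begin{lem}\label{trim}
With probability at least $1-\varepsilon/4$, we have $\Gamma(\beta_0)\le134\big(\sqrt{\tr\Sigma}+\sqrt{L\|\Sigma\|}\big)$.
\end{lem}

\begin{IEEEproof}
Put $\rho=\sqrt{\tr\Sigma}/L+\sqrt{\|\Sigma\|/L}$. If $\rho=0$, then $\Gamma(\beta_0)=0$. Otherwise let $X_i=\delta_i(q_i+w_i)u_i/(p\rho)$. These vectors are independent, and for every unit vector $g$,
\[
\sum_i\E X_i=0,\qquad \sum_i\E\|X_i\|^2\le L^2,\qquad \sum_i\E(g\T X_i)^2\le L .
\]
Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$ and $|\phi|\le2$, and set
\[
W=\sup_{\|g\|=1}\Big|\sum_i\big(\phi(g\T X_i)-\E\phi(g\T X_i)\big)\Big| .
\]
Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{LT} give $\E W\le4\E\|\sum_i\eta_iX_i\|\le4L$, where the $\eta_i$ are independent signs. By \eqref{kr} with $M=4$ and $V=L$, we have $W\le25L$ except with probability $e^{-L}=\varepsilon/8$.

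We use two functions $\phi$. The first is $\phi_1(s)=\min\{(|s|-1)_+,1\}$, which satisfies $\one\{|s|>2\}\le\phi_1(s)\le s^2$. It shows that $O_g=\{i:|g\T X_i|>2\}$ has at most $26L\le J$ elements for every $g$. The second is the clipping $\phi_2$ of $s$ to $[-2,2]$, which satisfies $|\phi_2(s)-s|\le s^2$. It shows that $|\sum_i\phi_2(g\T X_i)|\le26L$ for every $g$.

On both events, every set $O'$ with $|O'|\le J$ satisfies
\[
\Big|\sum_{i\notin O_g\cup O'}g\T X_i\Big|=\Big|\sum_{i\notin O_g\cup O'}\phi_2(g\T X_i)\Big|\le26L+4J\le134L .
\]
Hence $\Gamma(\beta_0)\le134L\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Choose $C$ so that $n\ge CL$ implies $J\le n/16$ and $108\,n\,2^{-n/200}\le e^{-L}$. We first show that, for every outcome,
\begin{equation}\label{stable}
\|z-z'\|\le4\big(F(z)+F(z')\big)\qquad\text{for all }z,z'\in\R^d .
\end{equation}
Let $\Delta=z-z'$ and fix a unit vector $g$. Let $O_1$ and $O_2$ attain the minima in $\Gamma(z)$ and $\Gamma(z')$ for this $g$. Deleting $O_1\cup O_2$ from both sums and subtracting gives
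\[
\Big|\frac1p\sum_{i\in\Omega\setminus(O_1\cup O_2)}g\T P_i\Delta\Big|\le\Gamma(z)+\Gamma(z').
\]
Each of the at most $2J$ deleted matrices $P_i/p$ has norm at most $1/n$. Taking the supremum over $g$, we find $\|H\Delta\|\le\Gamma(z)+\Gamma(z')+\|\Delta\|/8$. Therefore
\[
\|(I-\Pi)\Delta\|\le2\|H\Delta\|\le2\Gamma(z)+2\Gamma(z')+\|\Delta\|/4 .
\]
Since $\|T'\|\le1/2$, we also have $\|\Pi\Delta\|\le\|\Pi(I-T')\Delta\|+\|\Delta\|/2$. Adding these two bounds gives $\|\Delta\|\le F(z)+F(z')+3\|\Delta\|/4$, which is \eqref{stable}.

The function $F$ is continuous, and \eqref{stable} shows that it tends to infinity with $\|z\|$. Thus $\widetilde\beta$ exists, and $\|\widetilde\beta-\beta_0\|\le8F(\beta_0)$. By \eqref{split},
\[
(I-T')\beta_0-b=(T-T')\beta_0-(I-T)U\T w-\zeta(\tau).
\]
Consequently
\[
\|\widetilde\beta-\beta\|\le16\,\Gamma(\beta_0)+8\|\Pi\zeta(\tau)\|+17\|U\T w\|+8\|(T-T')\beta_0\| .
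\]
We bound the four terms in turn.
\begin{itemize}
\item Lemma~\ref{trim} bounds the first, except with probability $\varepsilon/4$.
\item Lemma~\ref{sweep} and Markov's inequality give $\|\Pi\zeta(\tau)\|^2\le\tr\Sigma$, except with probability $\varepsilon/8$.
\item Gaussian concentration gives $\|U\T w\|\le\sigma(\sqrt d+\sqrt{2L})$, except with probability $\varepsilon/8$. This is at most $\sqrt{\tr\Sigma}+\sqrt{2L\|\Sigma\|}$, since $\Sigma\succeq\sigma^2I$.
\item If $da>\varepsilon/8$, Lemma~\ref{sweep} gives $\|(T-T')\beta_0\|^2\le\|T\beta_0\|^2\le2a\|\beta_0\|^2/\varepsilon$, except with probability $\varepsilon/2$. If $da\le\varepsilon/8$, then $T'=T$ except with probability at most $4\E\tr(T\T T)\le4da\le\varepsilon/2$.
\end{itemize}
The exceptional probabilities sum to $\varepsilon$, and squaring gives \eqref{new}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{mse}}\label{app:mse}

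Let $\xi=p^{-1}U_\Omega\T r_\Omega=-\sum_i\chi_ir_iu_i$, so that $\E\|\xi\|^2\le(1-p)\tr\Sigma$. Since $\psi(H)H=I-\Pi$,
\[
\widehat\beta-\beta=\psi(H)\xi+\Pi(b-\beta),
\]
and the two summands are orthogonal.

For $s\le1/2$ we have
\[
(1-s)^{-2}-1-2s=s^2\big(2(1-s)^{-1}+(1-s)^{-2}\big)\le8s^2 .
\]
For $s>1/2$ we have $\psi(1-s)=0$. Hence $\psi(H)^2\preceq I+2Y+8Y^2$. Given $w$, the vector $\xi$ has only components of degree one. For $n\ge1$, Lemma~\ref{degree} therefore gives
\[
\E\|\psi(H)\xi\|^2\le\Big(1+\frac2n+8\big(2\sqrt{2/n}+2/n\big)^2\Big)\E\|\xi\|^2\le\Big(1+\frac Cn\Big)(1-p)\tr\Sigma .
\]
For $n<1$ the final bound holds because $\psi\le2$.

By \eqref{split},
\[
\|\Pi(b-\beta)\|^2\le(1+1/n)\|T\beta\|^2+(1+n)\|\Pi\zeta(\tau)\|^2 .
\]
The matrix $T$ is independent of $\beta$. By Lemma~\ref{sweep}, the expectation is at most $(1+1/n)a\,\E\|\beta\|^2+Ce^{-n/C}\tr\Sigma$. Adding the two bounds completes the proof. \hfill$\blacksquare$

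\section{Proof of Theorem~\ref{lower}}\label{app:lower}

\subsection{Part (a)}
The largest of three terms is at least a third of their sum, so we may treat the terms separately.

\emph{The residual term.} Let $j=\lfloor\log(1/(3\varepsilon))/(2p)\rfloor$. The hypotheses give $L/(12p)\le j\le L/p\le k$. Choose a set $A$ of $j$ indices in the first block, and let $v-c=\pm Qj^{-1/2}\one_A$ with a uniform sign. Then $\|q\|\le Q$ and $\|\beta_0\|^2=Q^2j/k\le B^2$.

The set $A$ is missed with probability $(1-p)^j\ge e^{-2pj}\ge3\varepsilon$. On this event the data are independent of the sign, even given $w$. With probability at least $3\varepsilon/2$, the squared error is therefore at least $Q^2j/k\ge LQ^2/(12n)$. The same holds for one of the two fixed signs.

\emph{The exponential term.} Suppose $da\ge4\varepsilon$, and let $j=\lceil4\varepsilon/a\rceil\le d$. Since $a\le e^{-n}\le\varepsilon$, we have $j\le5\varepsilon/a$. Take $q=0$. Give the first $j$ coordinates of $\beta_0$ independent uniform values $\pm B/\sqrt j$, and set the others to zero.

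One of these $j$ blocks is missed with probability at least $1-e^{-4\varepsilon}>2\varepsilon$. The sign in the first missed block is independent of the data and of $w$. With probability greater than $\varepsilon$, the squared error is at least $B^2/j\ge aB^2/(5\varepsilon)$. Again some fixed choice of signs does as well.

\emph{The noise term.} Assume $\sigma>0$. Take $q=0$ and $\beta_0\sim\mathcal N(0,\sigma^2I/(4p))$. Gaussian concentration gives $\|\beta_0\|^2\le\sigma^2(d+L)/p\le B^2$, except with probability $\varepsilon/8$.

Let $\nu_j$ be the observed fraction of block $j$. The $j$th coordinate of $\beta$ is the sum of an observed quantity, the term $(1-\nu_j)[\beta_0]_j$, and independent unobserved noise. Given the data, the coordinates of $\beta$ are thus independent Gaussian variables with variances at least
\[
\frac{(1-\nu_j)^2\sigma^2}{4p+\nu_j}.
\]
This is at least $\sigma^2/(88p)$ when $\nu_j\le3p/2$. Chebyshev's inequality gives $\mathbb P(\nu_j>3p/2)\le4/n\le1/4$. So, with probability at least $1/2$, at least half of the blocks have $\nu_j\le3p/2$.

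A centered Gaussian measure gives a ball the most mass when the ball is centered at the origin (Anderson's inequality). On the preceding event, the squared error therefore stochastically dominates $\sigma^2/(88p)$ times a chi-square variable with $\lceil d/2\rceil$ degrees of freedom. Such a variable exceeds $c_0d$ with probability at least $1/2$. By the one-dimensional Gaussian tail, it exceeds $c_0L$ with probability at least $4\varepsilon$.

The squared error is thus at least $c_0\sigma^2(d+L)/p$ with probability at least $2\varepsilon$. Discarding the prior mass on $\|\beta_0\|>B$ leaves more than $\varepsilon$, so some admissible $\beta_0$ has the required property.

\subsection{Part (b)}
For $U^\star$, take $q=0$ and $\beta_0=(\pm B,0,\dots,0)$. The first block is missed with probability $a$, so the mean-square error averaged over the sign is at least $aB^2$. Letting $B\to\infty$ gives $a'\ge a$.

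Now let $U$ be arbitrary and $\lambda>0$. Take $y=U\gamma+h$, with independent $\gamma\sim\mathcal N(0,I/\lambda)$ and $h\sim\mathcal N(0,I)$. If $\sigma>0$, rescale so that $\sigma=1$ and let $h$ be the noise. If $\sigma=0$, let $h$ be part of $v$. In both cases $\E\tr\Sigma\le d/p$ and $\E\|\beta\|^2=d(1+\lambda)/\lambda$.

Given $y$, the vector $\gamma$ has mean $\beta/(1+\lambda)$ and covariance $I/(1+\lambda)$. Given only the observed data, its covariance is $(\lambda I+pH)^{-1}$. The law of total variance and Jensen's inequality give
\[
\E\|\check\beta-\beta\|^2\ge(1+\lambda)^2\Big(\E\tr(\lambda I+pH)^{-1}-\frac d{1+\lambda}\Big)\ge\frac{d(1+\lambda)(1-p)}{\lambda+p}.
\]
Put $s=\frac{1-p}{p}\cdot\frac{\lambda}{1+\lambda}$, which ranges over $(0,(1-p)/p)$. Averaging the assumed upper bound over the prior and comparing, we obtain
\[
\kappa\ge\frac1{1+s}-\frac{a'}s .
\]
Since $a'\le(1-p)^2$, we may let $s$ tend to $\sqrt{a'}/(1-\sqrt{a'})$. This gives $\kappa\ge(1-\sqrt{a'})^2$. \hfill$\blacksquare$

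\end{document}
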